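# Optimal Berry–Esseen Bounds for Robust Nonparametric Generalized Regression with Nonsmooth Scores

Claude

*Autonomous unpublished manuscript*

We study the accuracy of the normal approximation to local $M$-estimators with independent responses, fixed weights and a parameter of fixed dimension. Bianco, Boente and Sombielle proved asymptotic normality, without a rate, for a scalar parameter and scores satisfying differentiability or continuity conditions. We assume that the score is bounded and that its expected oscillation on balls of radius $r$ is $O(r)$. We also assume that the estimating function has a nondegenerate covariance and that its mean has a nondegenerate linear expansion with quadratic remainder. The score may be discontinuous and nonmonotone. For any choice of solution near the target, and with up to $m$ responses replaced by an adversary, the error of the normal approximation over convex sets is $O((1+m)\varepsilon_n)$. Here $\varepsilon_n$ is the largest absolute weight divided by the Euclidean norm of the weights, which has order $(nh^d)^{-1/2}$ for kernel weights on a regular design. Neither this order nor the exponent in the oscillation condition can be improved.

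Key words and phrases: Berry–Esseen bound; local polynomials; nonsmooth estimating equations; robust estimation; topological degree

Running Title: Berry–Esseen bounds for local $M$-estimators

## 1 Introduction

Counts and positive measurements are often modelled by a Poisson or Gamma distribution whose parameter is an unknown function $g$ of the covariates. Local likelihood and quasi-likelihood methods, such as those of [13], estimate $g(\mathbf x)$ without imposing a parametric form, but a few anomalous responses near $\mathbf x$ can ruin the fit. Local $M$-estimators with a bounded score avoid this defect. Inference based on them relies on a normal approximation. Its accuracy matters, because only the observations close to $\mathbf x$ take part in the fit.

Robust estimators for this model were studied by Bianco, Boente and Sombielle [5]. For weights $w_i=w_{ni}(\mathbf x)$, put
$$c_n=\sum_{i=1}^n w_i^2,\qquad w_n^*=\max_i|w_i|,\qquad \varepsilon_n=w_n^*/c_n^{1/2}.\tag{1}$$
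Theorem 4.1 of [5] gives asymptotic normality when $\varepsilon_n\to0$ and the score is twice differentiable. Their Theorem 4.2 replaces differentiability by continuity in variation norm. Both concern a scalar parameter and uncontaminated data, and neither gives a rate. Partially linear models were treated in [6]. Risk bounds and convergence rates for robust nonparametric estimators can be found in [2], [9], [16] and [25].

The accuracy of normal approximations has been studied mainly for parametric models. Bounds of order $n^{-1/2}$ are known for sample quantiles [22] and, under smoothness conditions on the criterion, for $M$-estimators; see [3], [20] and [23]. The difficult case is a discontinuous score together with a vector parameter, which already arises for a local linear median. Asymptotic normality then goes back to Huber [15], and Bahadur representations were given by [14] and, for local polynomials, by [8] and [19]. However, the standardized remainder in such a representation can have order $\varepsilon_n^{1/2}$, as it does for sample quantiles [17]. Bounding this remainder therefore cannot give the order $\varepsilon_n$. Sharper results exist for linear regression quantiles, whose finite sample density is explicit [18]. Edgeworth expansions for $L_1$ regression were obtained in [10], and Portnoy [21] obtained a normal approximation for regression quantiles with error $n^{-1/2}$ up to logarithmic factors.

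We prove a bound of order $\varepsilon_n$, with no logarithmic factor, for general bounded scores under conditions of Huber's type. It requires no continuity, monotonicity or convexity, no uniqueness of the solution and no nonlattice condition. To our knowledge this is new even for identically distributed observations with equal weights. With $m$ adversarial outliers the bound becomes $(1+m)\varepsilon_n$. Compared with [5], we require a bounded score and a quantitative condition on its oscillation. An example shows that the bound fails if the exponent in that condition is lowered.

The proof does not linearize the estimator. It compares the event that the estimator falls in a convex set with the number of zeros in that set of a slightly perturbed estimating function, counted with signs. Formulas for the intensity of the zeros of smooth estimating equations were used in [24] and [1], and smoothing by a kernel with compactly supported Fourier transform is classical [4]. The new point is that the signs produce a cancellation which persists although the Jacobian of the perturbed function need not concentrate.

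Section 2 defines the estimators. Section 3 states the assumptions and locates the solutions. The main results are in Section 4, and Section 5 shows that they are sharp. All proofs are given in the Appendix.

## 2 The estimators

### 2.1 General definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm. For a random vector $U$ and a probability measure $Q$ on $\mathbb R^p$, let
$$\Delta(U,Q)=\sup\{|\mathbb P(U\in\mathcal C)-Q(\mathcal C)|:\ \mathcal C\subset\mathbb R^p\text{ convex and Borel}\}.$$

Let $Y_1,\dots,Y_n$ be independent. Let $w_1,\dots,w_n$ be deterministic weights of either sign, not all zero; indices with $w_i=0$ are discarded. Random carriers can be handled by conditioning. Given an open set $\Theta\subset\mathbb R^p$ and Borel scores $\Psi_i(y,\theta)\in\mathbb R^p$, define
$$\lambda_n(\theta)=\sum_i w_i\Psi_i(Y_i,\theta),\qquad \Lambda_n(\theta)=\mathbb E\lambda_n(\theta),\qquad\theta\in\Theta.$$

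We observe $\widetilde Y_1,\dots,\widetilde Y_n$, where $\widetilde Y_i\ne Y_i$ for at most $m\ge0$ indices. The positions and values of the outliers may depend on the whole sample. We write $\widetilde\lambda_n$ for $\lambda_n$ computed from the observed responses.

A discontinuous function can jump over zero, so we need a wider notion of solution. For a bounded function $\lambda$, let
$$[\lambda](\theta)=\bigcap_{r>0}\overline{\operatorname{conv}}\{\lambda(\theta'):\|\theta'-\theta\|<r\}.$$
For $\kappa\ge0$, a point $\theta\in\Theta$ is a *$\kappa$-solution* if
$$\operatorname{dist}\big(0,[\widetilde\lambda_n](\theta)\big)\le\kappa w_n^*.$$
Every point with $\|\widetilde\lambda_n(\theta)\|\le\kappa w_n^*$ is a $\kappa$-solution. When $p=1$, every change of sign is a $0$-solution.

Estimators may also be defined by minimizing $\widetilde\gamma_n(\theta)=\sum_iw_i\rho_i(\widetilde Y_i,\theta)$. In that case we assume that $\rho_i(y,\cdot)$ is locally Lipschitz on $\Theta$, with gradient $-\Psi_i(y,\cdot)$ almost everywhere. Every local minimizer in $\Theta$ is then a $0$-solution. Indeed, otherwise a hyperplane would strictly separate $0$ from the nearby gradients, and $\widetilde\gamma_n$ would decrease in some direction.

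For an estimator $\widehat\theta_n$, we put
$$\pi_n=\mathbb P(\widehat\theta_n\text{ is not a }\kappa\text{-solution in }\Theta).$$

### 2.2 Some applications

In the generalized regression model, $Y_i\sim F(\cdot,g(\mathbf x_i))$ with $\mathbf x_i\in\mathbb R^d$. Given a real score $\Psi(y,t)$ and vectors $z_i\in\mathbb R^p$, we take
$$\Psi_i(y,\theta)=z_i\,\Psi(y,z_i^{\mathrm T}\theta).\tag{2}$$
The choice $z_i=1$ gives the estimators of [5]. If $z_i$ lists the monomials of degree at most $q$ in $(\mathbf x_i-\mathbf x)/h$, starting with $1$, we get a local polynomial fit. The first coordinate of $\widehat\theta_n$ then estimates $g(\mathbf x)$.

For Poisson responses, or Gamma responses with known shape, let $t$ be the mean and $v(t)$ the variance. The robust quasi-likelihood score of [7] is
$$\Psi(y,t)=v(t)^{-1/2}\psi_H\big((y-t)v(t)^{-1/2}\big)-b(t),\tag{3}$$
where $\psi_H$ is Huber's function and $b(t)$ makes the mean zero under $F(\cdot,t)$. For Gamma responses one may also use
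$$\Psi(y,t)=\psi(y/t),\tag{4}$$
where $\psi$ has bounded variation and mean zero under $F(\cdot,1)$. This class includes quantile scores and scores that reject large residuals outright.

## 3 Consistency

Fix $L\ge1$. All conditions refer to a given $n$, and $C$ denotes constants that depend only on $p$ and $L$.

**Conditions on the weights and the scores**

**H1.** $\sum_i|w_i|\le L$, and $\|\Psi_i(y,\theta)\|\le L$ for all $i$, $y$ and $\theta\in\Theta$.

**H2.** For all $\theta\in\Theta$ and $r>0$,
$$\sum_i|w_i|\ \mathbb E\sup_{\theta'\in\Theta,\ \|\theta'-\theta\|\le r}\|\Psi_i(Y_i,\theta')-\Psi_i(Y_i,\theta)\|\le L(r+w_n^*).$$

**Conditions on the mean and the covariance**

**H3.** The set $\Theta$ contains the closed ball of radius $1/L$ about a point $\theta_n$. There is a matrix $A_n$ with $\|A_n\|,\|A_n^{-1}\|\le L$ such that, for all $\theta\in\Theta$,

(i) $\|\Lambda_n(\theta)+A_n(\theta-\theta_n)\|\le L(\|\theta-\theta_n\|^2+w_n^*)$,

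(ii) $\|\Lambda_n(\theta)\|\ge\|\theta-\theta_n\|/L-Lc_n^{1/2}$.

**H4.** The eigenvalues of $B_n=c_n^{-1}\operatorname{Cov}\lambda_n(\theta_n)$ are at least $1/L$.

Condition **H2** is a weighted form of the oscillation condition in [15]. Condition **H3**(ii) follows from **H3**(i) after shrinking $\Theta$ and enlarging $L$.

**Lemma 3.1.** *Assume **H1** to **H4**. Outside an event of probability at most $C(1+m+\kappa)\varepsilon_n$, a $0$-solution exists and every $\kappa$-solution lies within distance $\min\{L\varepsilon_n^{3/4},1/L\}$ of $\theta_n$.*

Thus $\pi_n\le C(1+m+\kappa)\varepsilon_n$ for any estimator that selects a $\kappa$-solution whenever there is one. The next result covers global minimizers. We write $\gamma_n$ for $\widetilde\gamma_n$ computed from the $Y_i$.

**Theorem 3.1.** *Assume **H1** to **H4**, and let $\widehat\theta_n$ minimize $\widetilde\gamma_n$ over a set $\Theta_1\supset\Theta$. Suppose that one of the following holds.*

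*i) $\Theta_1$ is convex, $w_i\ge0$, and $\rho_i(y,\cdot)$ is convex with subgradient $-\Psi_i(y,\theta)$ at every $\theta\in\Theta$.*

*ii) $\Theta_1$ has diameter at most $L$, each $\rho_i(y,\cdot)$ is bounded by $L$ and $L$-Lipschitz on $\Theta_1$, and $\mathbb E\gamma_n(\theta)\ge\mathbb E\gamma_n(\theta_n)+1/L$ on $\Theta_1\setminus\Theta$.*

*Then $\pi_n\le C(1+m)\varepsilon_n$, with $\kappa=0$.*

## 4 Asymptotic normality

The following theorem is the main result.

**Theorem 4.1.** *Assume **H1** to **H4** and let $V_n=A_n^{-1}B_n(A_n^{-1})^{\mathrm T}$. For every contamination of at most $m$ responses, every $\kappa\ge0$ and every estimator $\widehat\theta_n$,*
$$\Delta\Big(c_n^{-1/2}(\widehat\theta_n-\theta_n),\,N(0,V_n)\Big)\le C(1+m+\kappa)\,\varepsilon_n+\pi_n.$$
*In particular, the minimizers in Theorem 3.1 satisfy the bound $C(1+m)\varepsilon_n$.*

**Remark 4.1.** Consider the smooth setting of Theorem 4.1 of [5], with a bounded score. Their conditions W1, N1 and N3 give **H1**, **H2** and a bound on $\Lambda_n''$ near $g(\mathbf x)$. If $\Lambda_n(g(\mathbf x))\to0$ and $\Lambda_n'(g(\mathbf x))$ has a nonzero limit, then for large $n$ the function $\Lambda_n$ has a zero $\theta_n\to g(\mathbf x)$. Condition **H3** then holds on a small fixed interval, with $A_n=-\Lambda_n'(\theta_n)$. Under **H4**, the quantity $\varepsilon_n$, which [5] assumes to vanish, therefore bounds the error up to a constant and the term $\pi_n$.

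**Remark 4.2.** Equal weights give the order $n^{-1/2}$ for parametric estimating equations satisfying **H1** to **H4**. For example, take linear regression quantiles at a fixed level. It suffices that the carriers be bounded with uniformly nondegenerate Gram matrices, and that the response densities be uniformly bounded, uniformly Lipschitz and bounded below at the quantile. Theorem 3.1 i) then applies to every minimizer.

We now express the centring and the covariance in terms of the regression model, with scores (2). Let $T$ be an open interval containing the values $g(\mathbf x_i)$. Write $\mathbb E_s$ for expectation under $F(\cdot,s)$ and set
$$\ell(s,t)=\mathbb E_s\Psi(Y,t),\qquad \ell_1(s,t)=\partial\ell(s,t)/\partial s,\qquad\sigma^2(t)=\mathbb E_t\Psi^2(Y,t).$$
Given $\theta_0\in\mathbb R^p$, put $t_i=z_i^{\mathrm T}\theta_0$ and
$$A_n=\sum_iw_i\ell_1(t_i,t_i)z_iz_i^{\mathrm T},\qquad B_n^0=c_n^{-1}\sum_iw_i^2\sigma^2(t_i)z_iz_i^{\mathrm T}.$$

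**Conditions on the model**

**M1.** For $s,t\in T$ and $r>0$, we have $|\Psi(\cdot,t)|\le L$, $\ell(t,t)=0$ and
$$\mathbb E_s\sup_{t'\in T,\,|t'-t|\le r}|\Psi(Y,t')-\Psi(Y,t)|\le Lr.$$

**M2.** On $T\times T$, $\ell_1$ exists, is bounded by $L$ and is $L$-Lipschitz in each argument. The function $\mathbb E_s\Psi^2(Y,t)$ is $L$-Lipschitz in $s$.

**M3.** $\sum_i|w_i|\le L$, $\|z_i\|\le L$, $[t_i-1/L,t_i+1/L]\subset T$ and $\sum_i|w_i|\,|g(\mathbf x_i)-t_i|\le Lc_n^{1/2}$.

**M4.** $\|A_n^{-1}\|\le L$, and the eigenvalues of $B_n^0$ are at least $1/L$.

**Theorem 4.2.** *Assume **M1** to **M4** and put*
$$\beta_n=c_n^{-1/2}A_n^{-1}\sum_iw_iz_i\,\ell(g(\mathbf x_i),t_i),\qquad V_n^0=A_n^{-1}B_n^0A_n^{-1}.$$
*There is $r_0>0$, depending only on $p$ and $L$, such that with $\Theta=\{\|\theta-\theta_0\|<r_0\}$ every estimator satisfies*
$$\Delta\Big(c_n^{-1/2}(\widehat\theta_n-\theta_0),\,N(\beta_n,V_n^0)\Big)\le C(1+m+\kappa)\varepsilon_n+\pi_n.$$
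*Moreover, if $\varepsilon_n\le1/C$, then **H1** to **H4** hold with $C$ in place of $L$, so Section 3 can be used to bound $\pi_n$.*

**Remark 4.3.** Take $z_i=1$, $\theta_0=g(\mathbf x)$ and $\sum_iw_i=1$. The last part of **M3** is then condition W7 of [5], and $V_n^0$ is the limiting variance found there.

**Remark 4.4.** Conditions **M1** and **M2** hold for the scores (3) and (4) if $T$ has compact closure in $(0,\infty)$. To see this, fix $s_+>\sup T$. The Poisson and Gamma densities satisfy $|\partial_s^jf(y,s)|\le C'f(y,s_+)$ for $s\in T$ and $j=0,1,2$. It is therefore enough to check the oscillation bound under $F(\cdot,s_+)$.

The score (3) is Lipschitz in $t$ uniformly in $y$, which gives the bound. For (4), write $\psi\circ\exp$ as a difference of bounded nondecreasing functions. Each such function $\phi$ satisfies
$$\int\{\phi(v+r)-\phi(v-r)\}\,dv=2r(\sup\phi-\inf\phi),$$
and $\log Y$ has a bounded density.

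**Corollary 4.1.** *Assume **M1** and **M2**, with $\ell_1(t,t)\ge1/L$ and $\sigma^2(t)\ge1/L$ on $T$. Consider the local polynomial fit of degree $q$ with weights $w_i=K((\mathbf x_i-\mathbf x)/h)/(nh^d)$, where $0\le K\le L$ and $K$ vanishes outside the unit ball. Suppose that:*

*i) at most $Lnh^d$ carriers lie in the window $\|\mathbf x'-\mathbf x\|\le h$, and the eigenvalues of $\sum_iw_iz_iz_i^{\mathrm T}$ are at least $1/L$;*

*ii) for some $\alpha>0$ and some polynomial $P$ of degree at most $q$, we have $|g(\mathbf x')-P(\mathbf x')|\le L\|\mathbf x'-\mathbf x\|^\alpha$ and $P(\mathbf x')\pm1/L\in T$ on the window;*

*iii) $nh^{2\alpha+d}\le L$.*

*Let $\theta_0$ be the coefficient vector of $P$ in the scaled monomials, take $\Theta$ as in Theorem 4.2, and let $g_n(\mathbf x)$ be the first coordinate of $\widehat\theta_n$. Then, with $\Phi$ the standard normal distribution function,*
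$$\sup_t\left|\mathbb P\left(\frac{g_n(\mathbf x)-g(\mathbf x)-c_n^{1/2}\beta_{n,1}}{(c_nV^0_{n,11})^{1/2}}\le t\right)-\Phi(t)\right|\le\frac{C(1+m+\kappa)}{\sqrt{nh^d}}+\pi_n.$$

For a minimizer covered by Theorem 3.1 and the usual bandwidth $h\asymp n^{-1/(2\alpha+d)}$, this error is $O((1+m)n^{-\alpha/(2\alpha+d)})$.

## 5 Sharpness of the bounds

The first example below attains the order in Theorem 4.1. The second shows that $r$ cannot be replaced by $r^\gamma$ in **H2** for any $\gamma<1$.

**Proposition 5.1.** *Let $\mathbb P(Y_i=1)=\mathbb P(Y_i=-1)=1/2$ and $w_i=1/n$, so that $\varepsilon_n=n^{-1/2}$. Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, and let $\widehat\theta_n$ be the real root of $\widetilde\lambda_n$.*

*i) For $\Psi_i(y,\theta)=\psi(y)-\theta$, conditions **H1** to **H4** hold on $(-2,2)$ with $\theta_n=0$ and $V_n=1$, and $\pi_n=0$. There is an absolute constant $c>0$ such that, for all $n$ and $m$, some contamination of at most $m$ responses gives*
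$$\Delta(\sqrt n\,\widehat\theta_n,N(0,1))\ge c\min\{1,(1+m)\varepsilon_n\}.$$

*ii) Let $0<\gamma<1$, $m=0$ and $\Psi_i(y,\theta)=\psi(y)(1+|\theta|^\gamma)-\theta$. On $(-1,1)$, conditions **H1**, **H3** and **H4** hold with $\theta_n=0$ and $V_n=1$, and **H2** holds with $r^\gamma$ in place of $r$. The probability $\pi_n$ is exponentially small, but $\Delta(\sqrt n\,\widehat\theta_n,N(0,1))\ge c\,\varepsilon_n^{\gamma}$ for some $c>0$ and all large $n$.*

## 6 Appendix

Constants $C,c>0$, and those implicit in $O(\cdot)$, depend only on $p$, $L$ and any subscript shown. All $\sigma$-fields are completed, so the suprema below are measurable.

Write $\varepsilon=\varepsilon_n$ and $\nu=1+L(\kappa+2Lm)$. The probability bounds of Sections 3 and 4 are trivial unless $\nu\varepsilon$ is smaller than a suitable constant, so we assume that it is. Since $\sum_i|w_i|\le L$,
$$c_n\le Lw_n^*,\qquad c_n^{1/2}\le L\varepsilon,\qquad w_n^*\le L\varepsilon.\tag{5}$$

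### 6.1 Proofs of the results in Section 3

We first standardize. For $u\in\mathcal U=c_n^{-1/2}(\Theta-\theta_n)$, let
$$f_i(u)=-c_n^{-1/2}w_iA_n^{-1}\Psi_i(Y_i,\theta_n+c_n^{1/2}u),\qquad Z=\sum_if_i,\qquad\mu=\mathbb EZ,\qquad Z^\circ=Z-\mu.$$
Let $O_i(u,r)$ be the supremum of $\|f_i(v)-f_i(u)\|$ over $v\in\mathcal U$ with $\|v-u\|\le r$. With $M=L^4$, the assumptions and (5) give
$$\|f_i\|\le M\varepsilon,\qquad\sum_i\mathbb EO_i(u,r)\le M(r+\varepsilon),\tag{6}$$
$$\|\mu(u)-u\|\le M\varepsilon(1+\|u\|^2),\qquad\|\mu(u)\|\ge\|u\|/M-1.\tag{7}$$
Also, $\operatorname{Cov}Z(0)=V_n$ has its eigenvalues in $[1/M,M]$.

The contaminated version $\widetilde Z$ satisfies $\|\widetilde Z-Z\|\le2L^2m\varepsilon$. Hence the standardized $\kappa$-solutions belong to
$$\mathcal S=\{u\in\mathcal U:\operatorname{dist}(0,[Z](u))\le\nu\varepsilon\},$$
a set that depends only on the uncontaminated sample.

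Let $\mathcal B$ be the open ball of radius $R=\varepsilon^{-1/4}$ about $0$. The set $\mathcal U$ contains the ball of radius $1/(L^2\varepsilon)>2R$. Fix a smooth probability density $\eta$ supported in the unit ball, and let a bar denote smoothing at scale $\varepsilon$:
$$\bar f_i(u)=\int f_i(u+\varepsilon v)\eta(v)\,dv.$$
We write $\nabla$ for the Jacobian matrix. Using $\int\nabla\eta=0$, (6) and (7), we obtain for $\|u\|\le R$
$$\|\nabla\bar f_i(u)\|\le CO_i(u,\varepsilon)/\varepsilon,\qquad\|\bar\mu(u)-u\|\le C\varepsilon(1+\|u\|^2)\le1,\tag{8}$$
$$\sum_i\|\operatorname{Cov}\bar f_i(u)-\operatorname{Cov}f_i(0)\|\le C\varepsilon\sum_i\mathbb EO_i(0,\|u\|+\varepsilon)\le C\varepsilon(1+\|u\|).\tag{9}$$

Next we split the sample. With independent random signs, the expected squared Frobenius norm of $\sum_i\pm\operatorname{Cov}f_i(0)$ is at most $M^2\varepsilon^2\operatorname{tr}V_n$. So there is a deterministic partition $I_1,I_2$ of the indices with $\sum_{i\in I_j}\operatorname{Cov}f_i(0)=V_n/2+O(\varepsilon)$. By (9),
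$$\sum_{i\in I_j}\operatorname{Cov}\bar f_i(u)\ge(4M)^{-1}\mathrm{Id},\qquad j=1,2,\quad\|u\|\le R.\tag{10}$$

The following lemma uses the covering argument of [15].

**Lemma 6.1.** *Let $a=1/(4M)$ and $\|u\|\le R$. There are variables $H_j(u)\ge1$, depending only on $(Y_i)_{i\in I_j}$, with $\mathbb EH_j(u)^s\le C_s$ for all $s\ge1$, such that $H(u)=H_1(u)+H_2(u)$ satisfies*
$$\sum_i\|\nabla\bar f_i(u)\|\le H(u),\qquad\|\bar Z^\circ(u)\|\le H(u),\tag{11}$$
$$\|Z^\circ(v)-\bar Z^\circ(u)\|\le a\|v-u\|+\varepsilon H(u)\quad\text{for all }v\in\mathcal U.\tag{12}$$

PROOF. We use the following consequence of Bernstein's inequality. Suppose that independent vectors are bounded by $2M\varepsilon$ and that their expected norms add up to at most $2Mr$. Their total variance is at most $4M^2\varepsilon r$. Hence their sum differs from its mean by more than $br$ with probability at most $Ce^{-c_br/\varepsilon}$.

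Let $Z_j^\circ$ be the centred sum over $I_j$, and put
$$T_j=\varepsilon^{-1}\sum_{i\in I_j}O_i(u,\varepsilon),\qquad S_j=\|\bar Z_j^\circ(u)\|,$$
$$Q_j=\varepsilon^{-1}\sup_{v\in\mathcal U}\Big(\|Z_j^\circ(v)-Z_j^\circ(u)\|-\frac a2\|v-u\|\Big).$$
By (6) and the bound just stated, $T_j$ has an exponential tail. So does $S_j$, by Bernstein's inequality and (9).

To treat $Q_j$, take $b=a/(24M)$ and $r\ge\varepsilon/b$. Cover $\{v\in\mathcal U:\|v-u\|\le r\}$ by at most $C$ balls of radius $br$, with centres $v_l$ in that set. For $v$ in the $l$-th ball,
$$\|Z_j^\circ(v)-Z_j^\circ(u)\|\le\|Z_j^\circ(v_l)-Z_j^\circ(u)\|+\sum_{i\in I_j}\{O_i(v_l,br)-\mathbb EO_i(v_l,br)\}+4Mbr.$$
Except with probability $Ce^{-cr/\varepsilon}$, each of the first two terms on the right is at most $br$ for all $l$. The right side is then at most $6Mbr=ar/4$. Applying this with $r=2^kx\varepsilon$, $k\ge0$, gives $\mathbb P(Q_j>x)\le Ce^{-cx}$ for $x\ge1/b$.

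Finally, $\|Z_j^\circ(u)-\bar Z_j^\circ(u)\|\le\varepsilon(T_j+2M)$. We can therefore take $H_j=C(1+T_j+S_j+Q_j)$. □

PROOF OF LEMMA 3.1. Let $\mathcal E_0=\{H(0)\le\varepsilon^{-1/8}\}$. Then $\mathbb P(\mathcal E_0^c)\le C_s\varepsilon^s$ for every $s$.

By (11) and (12), $\|Z^\circ(v)\|\le a\|v\|+2H(0)$ on $\mathcal U$. By (6), $\|\mu(v')-\mu(v)\|\le M(\|v'-v\|+\varepsilon)$. Hence every $z\in[Z](v)$ satisfies
$$\|z-\mu(v)\|\le a\|v\|+2H(0)+M\varepsilon,$$
and (7) gives $\|z\|\ge3\|v\|/(4M)-2H(0)-2$. Using also the first part of (7), we conclude that on $\mathcal E_0$
$$\mathcal S\subset\mathcal B,\qquad\text{and}\qquad\|Z(v')-v\|\le R/2\quad\text{if }\|v\|=R,\ \|v'-v\|\le\varepsilon.\tag{13}$$
This locates the $\kappa$-solutions, since $c_n^{1/2}R\le L\varepsilon^{3/4}\le1/L$.

For existence, smooth $\widetilde Z$ at a scale $\varepsilon'\le\varepsilon$. On $\mathcal E_0$, the smoothed map differs from the identity by less than $R$ on $\partial\mathcal B$. By Brouwer's theorem it has a zero in $\mathcal B$. Any cluster point $u$ of these zeros as $\varepsilon'\to0$ satisfies $0\in[\widetilde Z](u)$. □

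PROOF OF THEOREM 3.1. i) Work on the event described in Lemma 3.1, and let $\theta'$ be a $0$-solution. The subdifferential of a convex function is convex valued and upper semicontinuous, so $\theta'$ is a global minimizer. The segment from $\theta'$ to $\widehat\theta_n$ consists of minimizers, and its points in $\Theta$ are $0$-solutions. If $\widehat\theta_n\notin\Theta$, one of these points is farther than $1/L$ from $\theta_n$, which is impossible.

ii) By (5), $|\widetilde\gamma_n-\gamma_n|\le2Lmw_n^*\le1/(8L)$. The function $\gamma_n-\mathbb E\gamma_n$ is $2L^2$-Lipschitz and has variance at most $L^2c_n$ at each point. Chebyshev's inequality on a finite net shows that its supremum norm is at most $1/(4L)$, except with probability $Cc_n\le C\varepsilon$. In that case the minimizer lies in $\Theta$, and so it is a $0$-solution. □

### 6.2 Proofs of the results in Section 4

Fix $\|u\|\le R$. Let $\xi_i=\bar f_i(u)-\mathbb E\bar f_i(u)$, $\Sigma_i=\operatorname{Cov}\xi_i$ and $\chi_i(t)=\mathbb Ee^{\mathrm it^{\mathrm T}\xi_i}$. Since $\|\xi_i\|\le2M\varepsilon$, Taylor's formula gives
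$$|\chi_i(t)-1|\le C\varepsilon^2\|t\|^2\le\tfrac12,\qquad\log\chi_i(t)=-\tfrac12t^{\mathrm T}\Sigma_it+O(\varepsilon\|t\|^3\operatorname{tr}\Sigma_i)\tag{14}$$
for $t\in\mathbb C^p$ with $\|t\|\le2b_0/\varepsilon$, provided that the constant $b_0$ is small.

Put $\chi=\prod_i\chi_i$ and $\chi_0(t)=e^{-t^{\mathrm T}V_nt/2}$. By (9) and (14),
$$\chi(t)=\chi_0(t)\exp\{O(\varepsilon(1+\|u\|)\|t\|^2+\varepsilon\|t\|^3)\}.$$
For $b_0$ and $\varepsilon$ small, the exponent has modulus at most $\|t\|^2/(4M)$. On the set
$$\mathcal D=\{t\in\mathbb C^p:\|t\|\le2b_0/\varepsilon,\ \|\operatorname{Im}t\|\le\sqrt p\}$$
we have $|\chi_0(t)|\le Ce^{-\|t\|^2/(2M)}$, and therefore
$$|\chi(t)|\le Ce^{-c\|t\|^2},\qquad|\chi(t)-\chi_0(t)|\le C\varepsilon(1+\|u\|)e^{-c\|t\|^2}.\tag{15}$$
After decreasing $b_0$ if necessary, (10) and (14) also give
$$\prod_{i\in I_j}|\chi_i(t)|\le e^{-c\|t\|^2}\quad\text{for real }t\text{ with }\|t\|\le b_0/\varepsilon.\tag{16}$$

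Now fix an even probability density $k$ in the Schwartz class, with $k(0)>0$, whose Fourier transform $\widehat k$ is supported in $\{\|t\|\le b_0\}$. The normalized square of the Fourier transform of a narrow, smooth, even bump has these properties. Put $k_\varepsilon(z)=\varepsilon^{-p}k(z/\varepsilon)$, let $\varphi$ be the density of $N(0,V_n)$, and define
$$U(u)=1+\|\bar Z(u)\|/\varepsilon,\qquad J(u)=\mathbb E\det\nabla\bar Z(u),\qquad\omega(u)=(1+\|u\|)^{-p-1}.$$

**Lemma 6.2.** *For $\|u\|\le R$ and $s\ge1$, we have $\mathbb E[k_\varepsilon(\bar Z(u))U(u)^sH(u)^s]\le C_s$.*

PROOF. By Fourier inversion and (16), $\mathbb Ek_\varepsilon(\bar Z_j^\circ(u)-z)\le C$ for all $z$. Since $k$ is bounded below near $0$, the vector $\bar Z_j^\circ(u)$ falls in any given cube of side $\varepsilon$ with probability at most $C\varepsilon^p$.

Summing over a grid of such cubes shows that the conditional expectation of $\varepsilon^{-p}U^{-p-1}$, given either group of observations, is at most $C$. Moreover,
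$$k_\varepsilon(\bar Z)U^s\le C_s\varepsilon^{-p}U^{-p-1},\qquad H^s\le2^s(H_1^s+H_2^s).$$
The result follows by conditioning on group $j$ in the term that contains $H_j^s$. □

The next lemma says that $\bar Z(u)$ and its Jacobian determinant are nearly independent.

**Lemma 6.3.** *For $\|u\|\le R$,*
$$\mathbb E\big[k_\varepsilon(\bar Z(u))\det\nabla\bar Z(u)\big]=\varphi(u)J(u)+O(\varepsilon\,\omega(u)).$$

PROOF. By multilinearity, $\det\nabla\bar Z=\sum_{\mathbf i}d_{\mathbf i}$. Here $\mathbf i=(i_1,\dots,i_p)$, and $d_{\mathbf i}$ is the determinant whose $l$-th row is the $l$-th row of $\nabla\bar f_{i_l}$. Hadamard's inequality and (11) give $\sum_{\mathbf i}\mathbb E|d_{\mathbf i}|\le\mathbb EH^p\le C$. In particular $|J|\le C$.

Let $I(\mathbf i)$ be the set of distinct entries of $\mathbf i$, which has at most $p$ elements. For $t\in\mathcal D$, independence and (14) give
$$\mathbb E\big[e^{\mathrm it^{\mathrm T}\bar Z^\circ}d_{\mathbf i}\big]=\chi(t)\,\mathbb E\Big[d_{\mathbf i}\prod_{i\in I(\mathbf i)}\frac{e^{\mathrm it^{\mathrm T}\xi_i}}{\chi_i(t)}\Big]=\chi(t)\big\{\mathbb Ed_{\mathbf i}+O(\varepsilon\|t\|)\,\mathbb E|d_{\mathbf i}|\big\}.$$
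Sum over $\mathbf i$ and use (15). The entire function $D(t)=\mathbb E[e^{\mathrm it^{\mathrm T}\bar Z^\circ}\det\nabla\bar Z]$ then satisfies
$$|D(t)-J\chi_0(t)|\le C\varepsilon(1+\|u\|)e^{-c\|t\|^2},\qquad t\in\mathcal D.$$
Cauchy's estimates on unit polydiscs give a bound of the same form for all derivatives of order at most $p+2$, at real $t$ with $\|t\|\le b_0/\varepsilon$.

We also have $|\widehat k(\varepsilon t)-1|\le C\varepsilon\|t\|$, and the derivatives of $\widehat k(\varepsilon t)$ are $O(\varepsilon)$. Hence
$$\widehat k(\varepsilon t)D(t)-J\chi_0(t)=\widehat k(\varepsilon t)\{D(t)-J\chi_0(t)\}+\{\widehat k(\varepsilon t)-1\}J\chi_0(t)$$
and its derivatives up to order $p+2$ have $L^1(\mathbb R^p)$ norms at most $C\varepsilon(1+\|u\|)$. Fourier inversion and integration by parts yield
$$\begin{aligned}\mathbb E[k_\varepsilon(\bar Z)\det\nabla\bar Z]&=(2\pi)^{-p}\int e^{\mathrm it^{\mathrm T}\bar\mu(u)}\,\widehat k(\varepsilon t)D(t)\,dt\\&=J\varphi(\bar\mu(u))+O\big(\varepsilon(1+\|u\|)(1+\|\bar\mu(u)\|)^{-p-2}\big).\end{aligned}$$
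By (8), the remainder and $\varphi(\bar\mu(u))-\varphi(u)$ are both $O(\varepsilon\omega(u))$. □

Our assumptions do not force $J$ to be close to $1$ pointwise. The following identity is a sufficient substitute.

**Lemma 6.4.** *On the closure of $\mathcal B$ we have $J=1+\operatorname{div}\Xi$, where $\Xi$ is a smooth vector field with $\|\Xi(u)\|\le C\varepsilon(1+\|u\|^2)$.*

PROOF. In this proof the subscript $l$ denotes a coordinate. Let $P_l$ be the Jacobian matrix of the map $(u_1,\dots,u_{l-1},\bar Z_l,\dots,\bar Z_p)$, so that $P_1=\nabla\bar Z$ and $P_{p+1}=\mathrm{Id}$. Let $\Gamma_l$ be the $l$-th row of the cofactor matrix of $P_l$.

The rows of the cofactor matrix of a smooth map are divergence free (Piola's identity). Since $P_l$ and $P_{l+1}$ differ only in row $l$,
$$\det P_l-\det P_{l+1}=\nabla(\bar Z_l-u_l)\cdot\Gamma_l=\operatorname{div}\{(\bar Z_l-u_l)\Gamma_l\}.$$
All derivatives of $\bar Z$ have deterministic bounds, so expectation and differentiation commute. Thus $J=1+\operatorname{div}\Xi$ with
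$$\Xi=\sum_{l=1}^p\Big\{(\bar\mu_l-u_l)\,\mathbb E\Gamma_l+\sum_i\mathbb E[\xi_{i,l}\Gamma_l]\Big\}.$$
The first term is $O(\varepsilon(1+\|u\|^2))$, by (8) and the bound $\|\Gamma_l\|\le CH^{p-1}$.

For the second term, let $\Gamma_l^{(i)}$ be $\Gamma_l$ computed from $\bar Z-\bar f_i$. It is independent of the centred vector $\xi_i$, and $\|\Gamma_l-\Gamma_l^{(i)}\|\le C\|\nabla\bar f_i\|H^{p-1}$. Therefore
$$\Big\|\sum_i\mathbb E[\xi_{i,l}\Gamma_l]\Big\|=\Big\|\sum_i\mathbb E[\xi_{i,l}(\Gamma_l-\Gamma_l^{(i)})]\Big\|\le C\varepsilon\,\mathbb EH^p\le C\varepsilon.\qquad\square$$

We also need a standard fact about convex sets. The area and coarea formulas used below can be found in [12].

**Lemma 6.5.** *Let $G$ be a nonempty bounded open convex set, and let $\delta(u)=\operatorname{dist}(u,\partial G)$. Then, for all $r>0$,*
$$\int_{\partial G}\omega\,dS\le C,\qquad\int_{\mathbb R^p}\omega(u)\,(1+\delta(u)/r)^{-2}\,du\le Cr.$$

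PROOF. Surface area is monotone on convex bodies. Hence the part of $\partial G$ inside a ball of radius $x$ has area at most $Cx^{p-1}$. Summing over dyadic radii gives the first bound.

The signed distance to $\partial G$ is convex, and its gradient has norm one almost everywhere. The coarea formula and the first bound, applied to its sublevel sets, give $\int_{\{\delta\le x\}}\omega\le Cx$. The second bound follows by summing over $x=2^jr$. □

PROOF OF THEOREM 4.1. Put $\widehat u=c_n^{-1/2}(\widehat\theta_n-\theta_n)$, so that $\mathbb P(\widehat u\notin\mathcal S)\le\pi_n$. A convex set lies between its interior and its open neighbourhoods, and its boundary is Lebesgue null. It is therefore enough to consider an open convex set $\mathcal C$.

Let $G=\mathcal C\cap\mathcal B$. The normal law gives mass $O(\varepsilon)$ to $\mathcal B^c$. If $G$ is empty, the claim follows from (13), so assume that it is not.

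*Step 1: a signed count.* Let $\zeta$ have density $k_\varepsilon$ and be independent of all other variables. Define
$$\mathcal N=\{u\in\mathcal B:\bar Z(u)=\zeta\},\qquad\deg(G)=\sum_{u\in\mathcal N\cap G}\operatorname{sign}\det\nabla\bar Z(u).$$
The set $\bar Z(\partial\mathcal B)$ is null, and so is the set of critical values of $\bar Z$, by Sard's theorem. Hence, almost surely, $\mathcal N$ is finite and $\deg(\mathcal B)$ is the Brouwer degree of $\bar Z-\zeta$ on $\mathcal B$ at $0$.

Let $\mathcal E=\mathcal E_0\cap\{\|\zeta\|\le1\}$, so that $\mathbb P(\mathcal E^c)\le C\varepsilon$. On $\mathcal E$, (13) shows that the linear homotopy from $\bar Z-\zeta$ to the identity has no zero on $\partial\mathcal B$. Homotopy invariance of the degree [11] gives
$$\deg(\mathcal B)=1,\qquad\mathcal N\ne\emptyset,\qquad\mathcal S\subset\mathcal B\qquad\text{on }\mathcal E.\tag{17}$$

For a bounded measurable function $\phi(u)$, which may depend on the sample, the area formula gives
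$$\mathbb E\sum_{u\in\mathcal N}\phi(u)=\int_{\mathcal B}\mathbb E\big[\phi(u)\,k_\varepsilon(\bar Z(u))\,|\det\nabla\bar Z(u)|\big]\,du.\tag{18}$$
Take $\phi=\mathbb I_G\operatorname{sign}\det\nabla\bar Z$. Lemmas 6.3 and 6.4, the divergence theorem and Lemma 6.5 give
$$\mathbb E\deg(G)=\int_G\varphi+\int_{\partial G}\varphi\,\Xi\cdot\mathbf n\,dS-\int_G\nabla\varphi\cdot\Xi+O(\varepsilon)=\int_G\varphi+O(\varepsilon),\tag{19}$$
where $\mathbf n$ is the outer normal.

Next take $\phi(u)=\mathbb I_{\mathcal E_0^c}+\mathbb I_{\{\|\bar Z(u)\|>1\}}$. The bound $|\det\nabla\bar Z|\le H^p$, the Cauchy–Schwarz inequality and the rapid decay of $k$ give
$$\mathbb E[\#\mathcal N\,\mathbb I_{\mathcal E^c}]\le CR^p\varepsilon^{-p}\Big\{\mathbb P(\mathcal E_0^c)^{1/2}+\sup_{\|z\|\ge1/\varepsilon}k(z)\Big\}\le C\varepsilon.\tag{20}$$

*Step 2: all solutions are close to each other.* Let $u\in\mathcal B$ and $\|v\|\le2R$. Combine (7), (8) and (12) with $\|v\|^2\le2\|u\|^2+6R\|v-u\|$. Since $a\le1/4$ and $\varepsilon R$ is small,
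$$\|Z(v)-\bar Z(u)-(v-u)\|\le\tfrac12\|v-u\|+C\varepsilon\{H(u)+\|u\|^2\}.$$
For $v\in\mathcal B$, averaging and taking limits show that this remains true, with a larger $C$, when $Z(v)$ is replaced by $\bar Z(v)$ or by any $z\in[Z](v)$.

Suppose now that $u\in\mathcal N$. If $v\in\mathcal N$, then $\bar Z(v)=\bar Z(u)$. If $v\in\mathcal S\cap\mathcal B$, some $z\in[Z](v)$ has $\|z\|\le\nu\varepsilon$. In both cases
$$\|v-u\|\le C\varepsilon\{\nu+U(u)+H(u)+\|u\|^2\}.$$
By (8) and (11), every $u\in\mathcal B$ satisfies
$$1+\|u\|\le2+\|\bar Z(u)\|+H(u)\le3U(u)H(u).\tag{21}$$
Consequently, for a constant $C_*$,
$$\|v-u\|\le C_*\nu\varepsilon\,U(u)^2H(u)^2\qquad\text{for }u\in\mathcal N,\ v\in\mathcal N\cup(\mathcal S\cap\mathcal B).\tag{22}$$

*Step 3: few zeros are near the boundary.* With $\delta$ as in Lemma 6.5, let
$$\mathcal N^*=\{u\in\mathcal N:\delta(u)\le C_*\nu\varepsilon\,U(u)^2H(u)^2\}.$$
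The indicator of the inequality in this definition is at most $C(UH)^4(1+\delta(u)/(\nu\varepsilon))^{-2}$. By (21), we also have $1\le(3UH)^{p+1}\omega(u)$. Therefore (18) and Lemmas 6.2 and 6.5 give
$$\mathbb E\#\mathcal N^*\le C\int_{\mathcal B}\frac{\omega(u)\,\mathbb E[k_\varepsilon(\bar Z(u))\,U^{p+5}H^{2p+5}]}{(1+\delta(u)/(\nu\varepsilon))^2}\,du\le C\nu\varepsilon.\tag{23}$$

*Step 4: conclusion.* Let $\iota$ be the indicator of the event $\mathcal N\cap G\ne\emptyset$. Suppose that $\mathcal E$ occurs and that some $u\in\mathcal N$ is not in $\mathcal N^*$. By (17) and (22), the set $\mathcal N\cup\mathcal S$ lies in a ball that misses $\partial G$. It is thus entirely inside or entirely outside $G$. Since $\deg(\mathcal B)=1$, we get
$$\deg(G)=\iota=\mathbb I_{\mathcal C}(v)\qquad\text{for all }v\in\mathcal S.$$
On the rest of $\mathcal E$ we have $\mathcal N=\mathcal N^*\ne\emptyset$. In every case $|\deg(G)-\iota|\le2\#\mathcal N$. Hence (20) and (23) yield
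$$\mathbb E|\deg(G)-\iota|\le2\,\mathbb E\#\mathcal N^*+2\,\mathbb E[\#\mathcal N\,\mathbb I_{\mathcal E^c}]\le C\nu\varepsilon,$$
$$\mathbb P(\iota\ne\mathbb I_{\mathcal C}(\widehat u))\le\mathbb P(\mathcal E^c)+\mathbb E\#\mathcal N^*+\pi_n\le C\nu\varepsilon+\pi_n.$$
Together with (19), these bounds prove the theorem. □

PROOF OF THEOREM 4.2. If $r_0\le1/L^2$, then $z_i^{\mathrm T}\theta\in T$ on $\Theta$, and **M1** and **M3** give **H1** and **H2** with a larger constant.

Since $\ell(s,t)=\int_t^s\ell_1(v,t)\,dv$, we have $|\ell(s,t)|\le L|s-t|$. Thus $\|\beta_n\|\le C$ by **M3** and **M4**. Moreover,
$$\begin{aligned}\ell(s,t)-\ell(s,t_i)&=-\int_{t_i}^t\ell_1(v,t)\,dv+\int_{t_i}^s\{\ell_1(v,t)-\ell_1(v,t_i)\}\,dv\\&=-\ell_1(t_i,t_i)(t-t_i)+O(|t-t_i|^2+|s-t_i|\,|t-t_i|).\end{aligned}$$
Take $s=g(\mathbf x_i)$ and $t=z_i^{\mathrm T}\theta$, multiply by $w_iz_i$ and sum. With $\theta_n=\theta_0+c_n^{1/2}\beta_n$, this gives
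$$\Lambda_n(\theta)=-A_n(\theta-\theta_n)+O(\|\theta-\theta_n\|^2+c_n).$$
Choose $r_0$ small, and then $\varepsilon$ so small that $\|\theta_n-\theta_0\|\le r_0/2$. In view of (5), both parts of **H3** follow.

By **M1** and **M2**,
$$\operatorname{Var}\Psi(Y_i,z_i^{\mathrm T}\theta_n)=\sigma^2(t_i)+O(|g(\mathbf x_i)-t_i|+c_n^{1/2}).$$
Consequently,
$$\|B_n-B_n^0\|\le C\Big\{\frac{w_n^*}{c_n}\sum_i|w_i|\,|g(\mathbf x_i)-t_i|+c_n^{1/2}\Big\}\le C\varepsilon.$$
This gives **H4**. It also shows that $N(0,V_n)$ and $N(0,V_n^0)$ are within $C\varepsilon$ in total variation. Now apply Theorem 4.1 and translate by $\beta_n$. □

PROOF OF COROLLARY 4.1. Put $N=nh^d$. Then $w_n^*\le L/N$, $\sum_iw_i\le L^2$, $c_n\le C/N$ and $\|z_i\|\le\sqrt p$. For a unit vector $e$, condition i) and the Cauchy–Schwarz inequality give
$$L^{-2}\le\Big\{\sum_iw_i(e^{\mathrm T}z_i)^2\Big\}^2\le CN\sum_iw_i^2(e^{\mathrm T}z_i)^2.$$
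Taking $e$ to be the first coordinate vector gives $c_n\ge c/N$, and so $\varepsilon_n\le CN^{-1/2}$. The same inequality for general $e$ bounds $B_n^0$ from below. The eigenvalues of $A_n$ are at least $L^{-2}$, so **M4** holds.

Finally, $t_i=P(\mathbf x_i)$, and ii) and iii) give
$$\sum_iw_i|g(\mathbf x_i)-t_i|\le Ch^\alpha\le Cc_n^{1/2}.$$
Thus **M3** holds. The first coordinate of $\theta_0$ is $g(\mathbf x)$, and it remains to apply Theorem 4.2 to half-spaces. □

### 6.3 Proof of the result in Section 5

PROOF OF PROPOSITION 5.1. In both examples $\Lambda_n(\theta)=-\theta$ and $A_n=B_n=1$, and the stated conditions are immediate. Let $S_n=\sum_iY_i$.

i) Replace $m$ of the negative responses by $1$, or all of them if there are fewer than $m$. Then $n\widehat\theta_n=\min\{S_n+2m,n\}$. This variable has an atom of mass at least $cn^{-1/2}$, so $\Delta\ge cn^{-1/2}$. The classical Berry–Esseen theorem also gives
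$$\Delta\ge\tfrac12-\mathbb P(S_n\le-2m)\ge c\min\{1,mn^{-1/2}\}-Cn^{-1/2}.$$
These two bounds imply the claim.

ii) The root satisfies $\widehat\theta_n/(1+|\widehat\theta_n|^\gamma)=S_n/n$, and the map $\theta\mapsto\theta/(1+|\theta|^\gamma)$ is an increasing bijection of $\mathbb R$. Hence $\pi_n=\mathbb P(|S_n|\ge n/2)\le2e^{-n/8}$. Furthermore,
$$\mathbb P(\sqrt n\,\widehat\theta_n\le1)=\mathbb P\Big(\frac{S_n}{\sqrt n}\le\frac1{1+n^{-\gamma/2}}\Big)\le\Phi(1)-cn^{-\gamma/2}+Cn^{-1/2}.$$
Since $\gamma<1$, the claim follows. □

## References

[1] Almudevar, A., Field, C. and Robinson, J. (2000). The density of multivariate M-estimates. *Ann. Statist.*, **28**, 275–297.

[2] Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

[3] Bentkus, V., Bloznelis, M. and Götze, F. (1997). A Berry–Esséen bound for M-estimators. *Scand. J. Statist.*, **24**, 485–502.

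[4] Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley: New York.

[5] Bianco, A., Boente, G. and Sombielle, S. (2011). Robust estimation for nonparametric generalized regression. *Statist. Probab. Lett.*, **81**, 1986–1994.

[6] Boente, G., He, X. and Zhou, J. (2006). Robust estimates in generalized partially linear models. *Ann. Statist.*, **34**, 2856–2878.

[7] Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *J. Amer. Statist. Assoc.*, **96**, 1022–1030.

[8] Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Ann. Statist.*, **19**, 760–777.

[9] Chichignoud, M. and Lederer, J. (2012). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. arXiv:1207.4447.

[10] De Angelis, D., Hall, P. and Young, G. A. (1993). Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *J. Amer. Statist. Assoc.*, **88**, 1310–1316.

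[11] Deimling, K. (1985). *Nonlinear Functional Analysis*. Springer: Berlin.

[12] Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press: Boca Raton.

[13] Fan, J., Heckman, N. and Wand, M. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.*, **90**, 141–150.

[14] He, X. and Shao, Q.-M. (1996). A general Bahadur representation of M-estimators and its application to linear regression with nonstochastic designs. *Ann. Statist.*, **24**, 2608–2630.

[15] Huber, P. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proc. Fifth Berkeley Symp.*, **1**, 221–233.

[16] Kalogridis, I., Claeskens, G. and Van Aelst, S. (2022). Robust and efficient estimation of nonparametric generalized linear models. arXiv:2201.11466.

[17] Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, **38**, 1323–1342.

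[18] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, **46**, 33–50.

[19] Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory*, **26**, 1529–1564.

[20] Pfanzagl, J. (1973). The accuracy of the normal approximation for estimates of vector parameters. *Z. Wahrsch. Verw. Gebiete*, **25**, 171–198.

[21] Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.*, **40**, 1714–1736.

[22] Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. *Ann. Probab.*, **2**, 741–744.

[23] Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli*, **28**, 1548–1576.

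[24] Skovgaard, I. M. (1990). On the density of minimum contrast estimators. *Ann. Statist.*, **18**, 779–789.

[25] Zhao, P. and Wan, Z. (2023). Robust nonparametric regression under poisoning attack. arXiv:2305.16771.
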